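# The worst-case complexity of sequential residual methods safeguarded by random directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin and Martínez obtain almost sure stationarity for their secant-accelerated version of DF-SANE by means of a safeguard. The residual is replaced by a random direction when its step falls below a threshold, and the threshold is halved when the random step is short too. We determine the cost of this safeguard, assuming that $\|F\|^2$ has a Lipschitz gradient, that the line-search tolerances decay geometrically, and that backtracking uses a common factor or their interpolation rule.

Let $N=n\varepsilon^{-2}\log(1/\varepsilon_F)$. The expected number of iterations needed to obtain $\|F\|\le\varepsilon_F$ or $\|J^TF\|\le\varepsilon\|F\|$ is $O(N^3)$. For small tolerances with $\varepsilon\le\varepsilon_F$, this order is attained on a smooth solvable system with singular Jacobian, whatever the depth of the acceleration. The exact exponent of $1/\varepsilon$ is therefore six.

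Without acceleration, there is a fixed $C^1$ system, with Jacobians of condition number at most two, on which $\|F(x^k)\|=\exp(-k^{1/3+o(1)})$ almost surely. A constant threshold lowers the upper bound to $O(N)$.

## 1 Introduction

Large nonlinear systems $F(x)=0$ whose Jacobian is unavailable are often solved by searching along the residual. The best-known method of this kind is DF-SANE [11], which combines the nonmonotone line searches of [9] and [13]. The residual may be orthogonal to the gradient of $f=\frac12\|F\|^2$, so such a method may stall far from any stationary point.

Birgin and Martínez [2] added two ingredients to DF-SANE. One is a limited-memory secant acceleration. The other, described in the remark after [2, Theorem 3.1], is the occasional use of a random direction, governed by a threshold on the step. With it, the method approaches stationarity with probability one. If the inverse Jacobian is bounded, it converges to a solution under the further conditions of [2, Theorem 3.2]. Neither statement comes with a rate. Random directions had been combined with a similar line search in [6].

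Known results suggest a complexity of order $\varepsilon^{-2}$. This is the order for nonmonotone gradient-related methods [5], and it is sharp for steepest descent [3]. Grapiglia and Chorobura [7] proved an $O(\varepsilon^{-2}|\log\varepsilon|)$ evaluation bound for methods of DF-SANE type, with stationarity measured along the residual only. Direct search along random directions needs $O(n\varepsilon^{-2})$ iterations [1, 8]. Slow trajectories of limited-memory accelerations were recently constructed in [10, 12], for deterministic methods without this safeguard. We know of no complexity bound for the randomized method of [2].

We show that its worst-case complexity is the cube of that of random search. The reason is as follows. When the gradient has relative size $\varepsilon$, a typical random step has length $\mu=\varepsilon/\sqrt n$. Among $m$ random directions, however, one is likely to be so nearly orthogonal to the gradient that its step is about $\mu/m$. The threshold follows these unlucky steps. After the $\mu^{-2}$ directions needed to reduce $f$ by a constant factor, it is about $\mu^3$. Residual steps of that length are then accepted, and each gains only about $\mu^6$.

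Section 2 states the method and the assumptions. Section 3 proves the upper bounds. Section 4 analyzes the decay of the threshold. Sections 5 and 6 derive lower bounds for the accelerated method and for well-conditioned systems, respectively. Section 7 contains the conclusions.

**Notation.** The norm is Euclidean, $n\ge2$, $J$ is the Jacobian of $F:\mathbb R^n\to\mathbb R^n$, $g=J^TF=\nabla f$, and $f_k=f(x^k)$. Given $\varepsilon\in(0,1]$ and $\varepsilon_F\in(0,1/e]$, we write
$$\ell=\log(1/\varepsilon_F),\qquad \mu=\varepsilon/\sqrt n,\qquad N=\ell/\mu^2 .$$
Following [4], we count the iterations up to
$$T=\inf\{k:\ \|F(x^k)\|\le\varepsilon_F\ \text{ or }\ \|g(x^k)\|\le\varepsilon\|F(x^k)\|\}.\tag{1}$$

## 2 Safeguarded sequential residual methods

Fix $\gamma\in(0,1)$, $0<\sigma_{\min}<\sigma_{\max}$, $0<\tau_{\min}<\tau_{\max}<1$, an integer $M\ge1$, and tolerances $\eta_k>0$. Let $\bar f_k=\max\{f_i:\max\{0,k-M+1\}\le i\le k\}$.

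At iteration $k$, a *search along $v$* keeps one step for the direction $-\sigma_kv$ and one for $\sigma_kv$, both initially equal to one. In each round it tests the two pairs $(\alpha,d)$ in turn, and it returns the first that satisfies
$$f(x^k+\alpha d)\le \bar f_k+\eta_k-\gamma\alpha^2f_k.\tag{2}$$
If both are rejected, each step is multiplied by a factor in $[\tau_{\min},\tau_{\max}]$ and a new round begins.

**Algorithm 2.1.** Let $x^0$ and thresholds $1\ge a_0\ge a_1\ge\dots>0$ be given. Set $k\leftarrow0$ and $j\leftarrow0$.

- **Step 1.** Stop if $F(x^k)=0$. Otherwise select $\sigma_k$ with $\sigma_{\min}\le|\sigma_k|\le\sigma_{\max}$.
- **Step 2.** Search along $F(x^k)$. If the returned step is at least $a_j$, go to Step 4.
- **Step 3.** Take a new vector $u$, uniform on the unit sphere, and search along $\|F(x^k)\|u$. If the returned step is smaller than $a_j$, set $j\leftarrow j+1$.
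- **Step 4.** Let $(\alpha_k,d^k)$ be the result of the last search. Select $x^{k+1}$ with $f(x^{k+1})\le f(x^k+\alpha_kd^k)$, increase $k$, and go to Step 1.

An execution of Step 3 is called a *draw*. The draw *fails* if it increases $j$.

The method *without acceleration* takes the trial point $x^k+\alpha_kd^k$ at Step 4. The *secant acceleration of depth $p$* [2, Algorithm 4.1] takes the better of the trial point and
$$x^{k+1}_{\rm accel}=x^k-S_kY_k^\dagger F(x^k).\tag{3}$$
The columns of $S_k$ are the trial step and the last $\min\{k,p-1\}$ steps. Those of $Y_k$ are the corresponding differences of residuals.

We will mainly consider the schedules
$$a_{j+1}=\frac{a_j}{1+a_j^{\nu}},\qquad 0\le\nu<2.\tag{4}$$
The method of [2] is the case $\nu=0$. Since $y\le(1+y)^{1+\nu}-1\le7y$ on $[0,1]$, these schedules satisfy
$$a_{j+1}\ge \frac{a_j}2,\qquad \frac1{a_j}\le a_{j+1}^{-(1+\nu)}-a_j^{-(1+\nu)}\le\frac7{a_j}.\tag{5}$$
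Their complexity will be expressed by
$$\Psi_\nu=\ell\,(\ell/\mu^3)^{2/(1+\nu)},\qquad\text{so that}\qquad \Psi_0=N^3 .$$

**Assumption 1.** $F$ is continuously differentiable, $g$ is $L$-Lipschitz on $\mathbb R^n$, and $\|F(x^0)\|\le1$.

**Assumption 2.** $\eta_k\le2^{-k}$ for all $k$, and one of the following rules is used:

1. In each round, both steps are multiplied by the same factor.
2. $\tau_{\max}\le1/2$, and the factor for a rejected pair $(\alpha,d)$ is the projection of $\alpha f_k/[f(x^k+\alpha d)+(2\alpha-1)f_k]$ onto $[\tau_{\min},\tau_{\max}]$.

When $\|F(x^0)\|\le1$, the tolerances and the backtracking used in [2, Sections 5.3 and 6] satisfy Assumption 2. **Assumption 2 is in force throughout.**

The remaining choices, including that of $\sigma_k$, are arbitrary measurable functions of the past. The letters $c$ and $C$ denote positive constants that may depend on $\gamma,\sigma_{\min},\sigma_{\max},\tau_{\min},\tau_{\max},M,L$ and, when (4) is used, on $a_0$ and $\nu$. They never depend on $n,p,\varepsilon,\varepsilon_F$.

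By (2), $\bar f_{k+1}\le\bar f_k+\eta_k$. Hence
$$f_{i+1}\le f(x^i+\alpha_id^i)\le\bar f_k+2^{1-k}\qquad\text{for all } i\ge k.\tag{6}$$
In particular, under Assumption 1, $\|F\|\le\sqrt5<3$ at all iterates and trial points.

Let $\zeta_r$ be the absolute cosine between the vector of the $r$th draw and the current gradient. If that gradient vanishes or the draw never occurs, use a fixed direction and an independent uniform vector. By rotational invariance, the $\zeta_r$ are independent and distributed as $|u_1|$, whose density is proportional to $(1-y^2)^{(n-3)/2}$. This gives the standard estimates
$$\mathbb E\,\zeta_r^2=1/n,\qquad c\min\{1,y\sqrt n\}\le\mathbb P(\zeta_r\le y)\le y\sqrt n.\tag{7}$$

The *relative slope* of a search is $\theta=|g(x^k)^Td|/f_k$. We write $\theta_k$ for that of the last search of iteration $k$. If iteration $k$ makes the $r$th draw, then
$$\theta_k=2|\sigma_k|\,\zeta_r\,\|g(x^k)\|/\|F(x^k)\|.\tag{8}$$

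## 3 Upper bounds

Lemma 3.1 says that a search never returns a step much smaller than its slope, even when it returns the uphill direction.

**Lemma 3.1.** *Under Assumption 1, there is a constant $c_0>0$ such that every search returns a step $\alpha\ge c_0\theta$.*

*Proof:* Let $B=L\sigma_{\max}^2$. Since $\|d\|^2\le2\sigma_{\max}^2f_k$,
$$f(x^k+\alpha d)\le f_k(1\pm\alpha\theta+B\alpha^2),\tag{9}$$
with the minus sign for the downhill direction. That direction therefore satisfies (2) whenever its step is at most $\bar\alpha=\theta/(\gamma+B)$.

Since $f\ge0$, we have $\|g\|^2\le2Lf$, and so $\theta\le2\sqrt B$. This settles the case $\alpha=1$.

Suppose that the search ends after $m\ge1$ reductions. The downhill step of the preceding round exceeded $\bar\alpha$. Under the first rule, it follows that $\alpha\ge\tau_{\min}\bar\alpha$.

Under the second rule, it follows that $\tau_{\max}^{m-1}>\bar\alpha$. Thus $m\theta\le(\gamma+B)m2^{1-m}\le\gamma+B$. For a rejected step $\alpha'$, the denominator in the rule is positive because (2) is violated. By (9), it is at most $\alpha'f_k(2+\theta+B\alpha')$. The factor is therefore at least $\tau_{\max}\exp(-(\theta+B\alpha')/2)$. The successive steps of each direction add up to at most two, so
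$$\alpha\ge\tau_{\max}^m e^{-m\theta/2-B}\ge\tau_{\max}\,\bar\alpha\, e^{-(\gamma+3B)/2}.\qquad\Box$$

In a nonmonotone method, later iterations could undo the gain of a long step. The next lemma shows that a fixed fraction of every gain survives.

**Lemma 3.2.** *Under Assumption 1, every run satisfies $\sum_{k<T}\alpha_k^2\le C\ell$.*

*Proof:* Let $h_k=f_k+\sum_{i\ge k}\eta_i$, and let $H_k$ be the maximum of $h_i$ over the indices that define $\bar f_k$. By (2), by (9), and by Lemma 3.1,
$$h_{k+1}\le H_k-\gamma\alpha_k^2f_k,\qquad h_{k+1}\le h_k+C_1\alpha_k^2f_k,$$
where $C_1=B+1/c_0$. In particular, $H_k$ is nonincreasing. Combining the two inequalities with weights $1-b$ and $b=\gamma/(2\gamma+2C_1)$ gives
$$h_{k+1}\le(1-b)H_k+bh_k-\tfrac\gamma2\alpha_k^2f_k.\tag{10}$$

Let $k_0=\lceil2+2\log_2(1/\varepsilon_F)\rceil$, and suppose that $k\ge k_0$ and $k+M<T$. Then $f_k>\varepsilon_F^2/2\ge2^{1-k}$, so $f_k\ge h_k/2$. By (10),
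$$H_k-h_{k+1}\ge b(H_k-h_k)+\tfrac\gamma4\alpha_k^2h_k\ge c\,\alpha_k^2H_k .$$
For $i>k$, (10) and $H_i\le H_k$ give $H_k-h_{i+1}\ge b(H_k-h_i)$. Therefore
$$H_{k+M}\le(1-c\,b^{M-1}\alpha_k^2)H_k.$$

Take logarithms and add over these $k$. Since $H_0\le5/2$ and $H_{k+M}>\varepsilon_F^2/2$, the corresponding terms $\alpha_k^2$ add up to at most $C\log(5/\varepsilon_F^2)$. At most $k_0+M$ indices remain, and each contributes at most one. $\Box$

**Theorem 3.1.** *Suppose that Assumption 1 holds, with any choice at Step 4.*

*(a) For the schedule (4), $\mathbb E\,T\le C\Psi_\nu$. In particular, $\mathbb E\,T\le CN^3$ when the threshold is halved.*

*(b) If $a_j\ge\underline a>0$ for all $j$, then $\mathbb E\,T\le C(N+\ell/\underline a^2)$.*

*Proof:* Let $D$ be the number of draws before iteration $T$. By (8) and Lemma 3.1, the $r$th of them returns a step of at least $2c_0\sigma_{\min}\varepsilon\zeta_r$. By Lemma 3.2, at most $CN$ of these draws have $\zeta_r\ge1/(2\sqrt n)$. By (7), this inequality holds with probability at least $1/2$, independently for each $r$. Comparing $D$ with the waiting time for $\lfloor CN\rfloor+1$ successes, we obtain
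$$(\mathbb E D^2)^{1/2}\le CN.\tag{11}$$

An iteration without a draw has $\alpha_k$ at least equal to the current threshold. Thus, if $a$ is the threshold after the $D$ draws, Lemma 3.2 gives
$$T\le D+C\ell/a^2.\tag{12}$$
This proves (b).

For (a), let $W_r$ be the threshold after $\min\{r,D\}$ draws, raised to the power $-(1+\nu)$. The event $\{r\le D\}$ is determined before the $r$th vector is revealed. By (7), a draw made with threshold $a_j$ fails with conditional probability at most $Ca_j/\mu$. By (5), a failure increases $W$ by at most $7/a_j$ and multiplies it by at most eight. Hence
$$\mathbb E[W_r^2-W_{r-1}^2]\le\frac C\mu\,\mathbb E[\mathbf 1_{\{r\le D\}}W_{r-1}].$$

Each $W_r$ is bounded and the sequence is nondecreasing. Summation and the Cauchy–Schwarz inequality give
$$\mathbb E W_r^2\le W_0^2+\frac C\mu(\mathbb ED^2)^{1/2}(\mathbb EW_r^2)^{1/2}.$$
By (11) and monotone convergence, $(\mathbb EW_D^2)^{1/2}\le C\ell/\mu^3$. Since $a^{-2}=W_D^{2/(1+\nu)}$, part (a) follows from (12), Jensen's inequality, and $N\le\Psi_\nu$. $\Box$

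## 4 Decay of the threshold

Our examples share one structure. The residual direction is useless on a first range of values of $\|F\|$, where the threshold decays. It is barely acceptable on a second range, where the method spends most of its time.

Let $\Lambda\ge4$ and $z_k=-\log\|F(x^k)\|$. Let $m_1,m_2,m_3,m_4$ be the first iterations, possibly infinite, at which $z_k$ is at least $\Lambda+1$, $2\Lambda$, $3\Lambda+1$, and $4\Lambda$, respectively. Fix a horizon $\bar k\le\infty$ and a number $a_*\ge\mu^3/\Lambda$. Set $m=\min\{m_4,\bar k\}$ and $C_*=1/(2c_0\sigma_{\min})$.

**Assumption 3.** Assumption 1 holds and $\|F(x^0)\|=1$. In every run and for every $k<m$, the point $x=x^k$ satisfies:

- **H1:** $f(x^{k+1})=f(x+\alpha_kd^k)$.
- **H2:** $\varepsilon\|F(x)\|<\|g(x)\|\le3\varepsilon\|F(x)\|$. Moreover, $|f(x+d)-f(x)-g(x)^Td|\le3\varepsilon^2\|d\|^2$ whenever $\|d\|\le\sigma_{\max}\|F(x)\|$.
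- **H3:** If $\Lambda\le z_k<2\Lambda$, then $f(x+\lambda F(x))\ge f(x)$ for $|\lambda|\le\sigma_{\max}$. In particular, $g(x)^TF(x)=0$.
- **H4:** If $3\Lambda\le z_k<4\Lambda$, then $g(x)^TF(x)=C_*a_*\|F(x)\|^2$.

In this section, $\varepsilon$ is at most a sufficiently small constant. This constant and all others are independent of $\Lambda$, $a_*$, $\bar k$, and the thresholds.

Let $\beta=6\sigma_{\max}^2\varepsilon^2$. By H2, every search at an iteration $k<m$ satisfies
$$|f(x^k+\alpha d)/f_k-1|\le\alpha\theta+\beta\alpha^2,\qquad\theta\le6\sigma_{\max}\varepsilon.\tag{13}$$
By (8), the $r$th draw satisfies
$$2\sigma_{\min}\varepsilon\zeta_r\le\theta\le6\sigma_{\max}\varepsilon\zeta_r.\tag{14}$$
By H1 and (13),
$$|z_{k+1}-z_k|\le\alpha_k\theta_k+\beta\alpha_k^2\le C\varepsilon.\tag{15}$$

If $k<m$ and $z_k\ge\Lambda$, then $k\ge\Lambda/(C\varepsilon)$ by (15). Also, $f_i>e^{-8\Lambda}/2$ for $i<m$. For small $\varepsilon$, such an index $k$ therefore satisfies
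$$2^{1-k}\le\frac{\gamma f_i}{16\Lambda^2}\qquad\text{for all }i<m.\tag{16}$$
By (15), $\bar f_k\le2f_k$. Then (6) and (16) give $f_i\le3f_k$ for all $i\ge k$, and so
$$z_i\ge z_k-1\qquad\text{for all }i\ge k.\tag{17}$$
Consequently, up to the horizon, H3 applies at every iteration in $[m_1,m_2)$ and H4 at every iteration in $[m_3,m_4)$.

The first lemma says that crossing either range requires a definite sum of squared slopes. Its proof uses neither H4 nor the thresholds.

**Lemma 4.1.** *Suppose that Assumption 3 holds, $m_4$ is finite, and $m_4\le\bar k$. Let $I$ be $[m_1,m_2)$ or $[m_3,m_4)$. Then $\sum_{k\in I}\theta_k^2\ge c\Lambda$.*

*Proof:* Let $P=\sum_{k\in I}|z_{k+1}-z_k|$. By (15), $P\ge\Lambda-2\ge\Lambda/2$. By (2), (15), and the mean value theorem,
$$\gamma\alpha_k^2\le\frac{\bar f_k-f_{k+1}+\eta_k}{f_k}\le4\sum_{i=\max\{0,k-M+1\}}^{k}|z_{i+1}-z_i|+\frac{\eta_k}{f_k}.$$
Adding over $I$ and using (16), we obtain $\sum_I\alpha_k^2\le CP$. Now (15) and the Cauchy–Schwarz inequality give
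$$P\le\Big(CP\sum_I\theta_k^2\Big)^{1/2}+C\beta P .$$
For small $\varepsilon$, the last term is at most $P/2$, and the result follows. $\Box$

The second lemma shows that failures keep occurring in the first range, even though the nonmonotone test tends to lengthen the steps.

**Lemma 4.2.** *Suppose that Assumption 3 holds and $a_j>a_*$. Consider the draws made with threshold index $j$ at iterations $k$ such that*
$$m_1+6\log_2(1/\mu)\le k<\min\{m_2,\bar k\}.$$
*Their expected number is at most $C(1+\mu/a_j)$.*

*Proof:* Write $a=a_j$, and consider only iterations in the stated interval. By (16) and $a>\mu^3/\Lambda$,
$$\eta_k\le\gamma a^2f_i/16\qquad\text{for all }i<m.\tag{18}$$
We may assume that $\beta\le\gamma/(8M)$. Define the slack $G_k=(\bar f_k+\eta_k-f_k)/f_k$.

If iteration $k$ makes a draw, the residual search rejected some step smaller than $a/\tau_{\min}$. That search has $\theta=0$ by H3. So (13) gives
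$$G_k<C_2a^2\quad\text{at every draw},\qquad C_2=2\gamma/\tau_{\min}^2.\tag{19}$$
By (13) again, every accepted step satisfies
$$\gamma\alpha^2/2\le G_k+\alpha\theta.\tag{20}$$
In particular,
$$\text{a draw with } G_k\le\gamma a^2/8\text{ and }\theta_k\le\gamma a/4\text{ fails.}\tag{21}$$

Let $c_1=c_0\sigma_{\min}\sqrt{\gamma/(3C_2)}$. In each of two cases, we give a condition on at most $M+1$ consecutive values $\zeta_r$ that forces a failure.

*Case 1: $a\le c_1\mu$.* Suppose that the draw at iteration $k$ has $\zeta_r\ge1/(2\sqrt n)$. By (14) and Lemma 3.1, $\gamma\alpha_k^2\ge3C_2a^2$. By (2) and (19), $f_{k+1}=(1-\Delta)f_k$ with $\Delta\ge2C_2a^2$.

We claim that every iteration $i$ with $k<i<k+M$ makes no draw and satisfies
$$0\le f_{i+1}-f_i\le\Delta f_k/(2M).$$
Assume this for the earlier indices. Then $f_{k+1}\le f_i\le(1-\Delta/2)f_k$ and $f_k\le\bar f_i\le\bar f_k$. Hence $G_i\ge\Delta/2\ge C_2a^2$, and (19) excludes a draw. Moreover, by (18) and (19),
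$$G_if_i\le(C_2a^2+\gamma a^2/16+\Delta)f_k\le2\Delta f_k.$$
Thus H3, (13), and (20) give $0\le f_{i+1}-f_i\le\beta\alpha_i^2f_i\le4\beta\Delta f_k/\gamma$, which proves the claim.

The next draw therefore occurs at an iteration $i\ge k+M$. By H3, $f_{k+1}\le\dots\le f_i$, so $\bar f_i=f_i$ and $G_i\le\gamma a^2/16$. By (14) and (21), this draw fails if $\zeta_{r+1}\le\gamma a/(24\sigma_{\max}\varepsilon)$. By (7), the conditions on $\zeta_r$ and $\zeta_{r+1}$ hold together with probability at least $ca/\mu$.

*Case 2: $a>c_1\mu$.* Suppose that $M$ consecutive draws have $\zeta_r\le c_3a/(6\sigma_{\max}\varepsilon)$, where $c_3\le\gamma/4$ is a constant to be chosen. By (7), this has probability at least a positive constant. These draws have $\theta\le c_3a$.

Suppose that none of the first $M-1$ fails. By (19) and (20), their steps are at most $Ca$, with $C$ independent of $c_3$. By (13), each lowers $f$ by a fraction of at most $C(c_3+\beta)a^2$. The residual steps between them do not lower $f$. For small $c_3$ and $\varepsilon$, the $M$th draw thus has $\bar f_k/f_k\le1+\gamma a^2/16$. It fails by (18) and (21).

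The draws under consideration are consecutive, and the first is identified before its vector is revealed. Split them into blocks of $M+1$. Conditionally on the preceding blocks, each block is the last with probability at least $c\min\{1,a/\mu\}$. This proves the lemma. $\Box$

**Lemma 4.3.** *Under Assumption 3, we have $m_4\ge\min\{\bar k,c\Lambda/a_*^2\}$ except on an event of probability at most*
$$\frac C\Lambda\Big(1+\sum_{j:\,a_j>a_*}\big(\mu^2+\mu^3/a_j\big)\Big).\tag{22}$$
*For the schedule (4) and*
$$a_*=K(\mu^3/\Lambda)^{1/(1+\nu)},\qquad K\ge1,\tag{23}$$
*the quantity (22) is at most $C(1/\Lambda+1/K)$.*

*Proof:* Call a draw *early* if it occurs in $[m_1,\min\{m_2,\bar k\})$ with threshold larger than $a_*$. By Lemma 4.2, the expected number of early draws is at most
$$1+6\log_2(1/\mu)+C\sum_{a_j>a_*}(1+\mu/a_j).$$
Whether a draw is early is known before its vector is revealed. By (7) and (14), the expected sum of $\theta_k^2$ over early draws is at most $C\mu^2$ times this number. By Markov's inequality, that sum is smaller than the bound of Lemma 4.1 except on an event of probability at most (22).

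Outside this event, suppose that $m_4<\bar k$. Residual steps in $[m_1,m_2)$ have slope zero. By Lemma 4.1, some draw in that interval is not early. So the threshold is at most $a_*$ from iteration $m_2$ on.

For $m_3\le k<m_4$, H4 shows that the residual search has slope $2|\sigma_k|C_*a_*$. By Lemma 3.1, it returns a step of at least $a_*$. Thus no draw occurs and $\theta_k\le Ca_*$. Lemma 4.1 then gives $m_4-m_3\ge c\Lambda/a_*^2$.

For the schedule (4), at most $1+2\mu^{-\nu}\log(1/\mu)\le C\mu^{-2}$ thresholds exceed $\mu$. The others satisfy $\mu^2\le\mu^3/a_j$. Finally, (5) and (23) give
$$\sum_{a_j>a_*}1/a_j\le8a_*^{-(1+\nu)}\le8\Lambda/(K\mu^3).\qquad\Box$$

## 5 Lower bounds with secant acceleration

We now construct a system that satisfies Assumption 3 and on which the acceleration gains nothing. One component of $F$ is affine on the region visited by the iterates. Every useful secant model predicts a root near the zero of this affine function, where the true residual is large.

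**Theorem 5.1.** *Consider the schedule (4). There are constants $c,\varepsilon_0>0$ with the following property. For all $n\ge2$ and $0<\varepsilon\le\varepsilon_F\le\varepsilon_0$, there are a $C^\infty$ map $F$ and a point $x^0$ such that:*

*(a) Assumption 1 holds, and $J$ is bounded and Lipschitz, all with absolute constants. The system has a solution, and the set $\{f\le f(x^0)+\sum_k\eta_k\}$ is bounded.*

*(b) Without acceleration, and with secant acceleration of any depth, $\mathbb P(T\ge c\Psi_\nu)\ge3/4$.*

*In particular, the method of [2] needs at least $cN^3$ iterations with probability at least $3/4$.*

*Proof:* Let $\kappa=(2-\nu)/(2+2\nu)\in(0,1]$, $\Lambda=\kappa\ell/4$, and $t_*=e^{-4\Lambda}=\varepsilon_F^\kappa$. Then $t_*\ge\varepsilon_F$ and $t_*\ge\varepsilon^\kappa\ge\varepsilon$.

Define $a_*$ by (23), with a constant $K$ to be chosen, and let $\delta=C_*a_*/(2\varepsilon)$. Here $C_*$ corresponds to the absolute constant $L$ found below. Since $3/(1+\nu)=1+2\kappa$,
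$$\delta\le CK\varepsilon^{2\kappa}\le CK\varepsilon^{\kappa}t_*.\tag{24}$$
So, once $K$ is fixed, $\delta/t_*$ is as small as we wish if $\varepsilon_0$ is small.

Fix a nondecreasing $C^\infty$ function $\varrho$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\chi_\Lambda(z)=\varrho(z-2\Lambda-1)\,\varrho(4\Lambda+2-z),\tag{25}$$
$$\psi(t)=\delta\, t\,\chi_\Lambda(-\log t),\qquad \phi(t)=(t+3)\,\varrho(16t/t_*-1)-3,$$
with $\psi(t)=0$ for $t\le0$. Thus $\phi(t)=t$ for $t\ge t_*/8$, and $\phi(t)=-3$ for $t\le t_*/16$.

Let $\bar k=\lceil\Lambda/a_*^2\rceil$ and $R=3\sigma_{\max}\bar k+1$. Writing $x=(x_1,x')$ and $t=2\varepsilon x_1$, set
$$F(x)=\big(\psi(t)+3\varrho(\|x'\|-R),\ \phi(t),\ 0,\dots,0\big)^T,\qquad x^0=e_1/(2\varepsilon).$$

*Proof of (a).* For $t>0$, we have $0\le\psi\le\delta t$, $|\psi'|\le C\delta$, and $|\psi''|\le C\delta/t$. Moreover, $\psi=0$ for $t\le t_*/8$, $|\phi'|\le C/t_*$, and $|\phi''|\le C/t_*^2$. These constants are absolute.

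Since $\varepsilon\le t_*$ and $\delta\le1$, the first and second derivatives of $F$ are bounded by absolute constants. Each component of $F$ is also bounded by an absolute constant wherever its Hessian is nonzero. So $\|\nabla^2f\|$ has an absolute bound $L$.

Clearly $\|F(x^0)\|=1$. The function $\phi$ vanishes at some $t\in(t_*/16,t_*/8)$, which gives a solution with $x'=0$. Finally, $\|F\|\ge3$ unless $0<t<3$ and $\|x'\|<R+1$.

*Proof of (b).* On the convex set $\Omega=\{t\ge t_*/8,\ \|x'\|\le R\}$, we have $F=(\psi(t),t,0,\dots,0)^T$. Therefore, on $\Omega$,
$$\|F\|=t(1+O(\delta^2)),\qquad g=2\varepsilon t(1+O(\delta^2))e_1,\qquad\|\nabla^2f\|=4\varepsilon^2(1+O(\delta^2)).\tag{26}$$

We prove by induction that, for $k<m$, we have $x^k\in\Omega$, $\|(x^k)'\|\le3\sigma_{\max}k$, and H1–H4.

Let $t_k=2\varepsilon x^k_1$. Since $k<m_4$, (26) gives $t_k>t_*/2$. A displacement of norm at most $\sigma_{\max}\|F(x^k)\|$ changes $t$ by at most $t_k/2$ and $x'$ by at most $3\sigma_{\max}$. It therefore stays in $\Omega$, and (26) gives H2.

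By (26), $z_k\le-\log t_k\le z_k+1$. If $z_k<2\Lambda$, then $F(x^k)=t_ke_2$. Since $f$ is constant along $e_2$ in $\Omega$, H3 holds. If $3\Lambda\le z_k<4\Lambda$, then $\psi(t)=\delta t$ near $t_k$. Hence $g^TF=2\varepsilon\delta\|F\|^2$, which is H4.

It remains to examine the point (3). All stored steps join points of $\Omega$, so $e_2^TY_k=2\varepsilon e_1^TS_k$. The value of $t$ at the accelerated point is therefore
$$t_{\rm accel}=e_2^T(I-Y_kY_k^\dagger)F(x^k).$$

If $Y_k\neq0$, its range contains a vector $w=(\omega,1,0,\dots,0)^T$ with $|\omega|\le C\delta$. Then, by (24),
$$|t_{\rm accel}|\le\|F(x^k)-t_kw\|\le C\delta t_k\le t_*/16 .$$
So $\|F(x^{k+1}_{\rm accel})\|\ge3$, and the trial point is chosen.

If $Y_k=0$, the accelerated point is $x^k$, and $F$ has the same value there as at the trial point. In both cases H1 holds, and the induction is complete.

For $k<m$, H2 and $\|F(x^k)\|>t_*\ge\varepsilon_F$ show that neither test in (1) is satisfied. Thus $T\ge m$. Choose $K$ large and then $\varepsilon_0$ small, so that the exceptional probability in Lemma 4.3 is at most $1/4$. Since $\Lambda/a_*^2\ge c\Psi_\nu$, the theorem follows. $\Box$

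Theorem 3.1 of [2] concerns the unscaled gradient. For that measure we obtain the following bounds.

**Corollary 5.1.** *Let the threshold be halved, let the depth be arbitrary, and let $L$ be at least the absolute constant of Theorem 5.1. For small $\varepsilon$, the worst-case expected number of iterations needed to obtain $\|J(x^k)^TF(x^k)\|\le\varepsilon$ under Assumption 1 lies between*
$$c\,n^3\varepsilon^{-6}\qquad\text{and}\qquad C\,n^3\varepsilon^{-6}\log^3(1/\varepsilon).$$

*Proof:* For the lower bound, apply Theorem 5.1 with the pair of tolerances $(\varepsilon/\varepsilon_0,\varepsilon_0)$. For the upper bound, apply Theorem 3.1 with the pair $(\varepsilon/3,\varepsilon/\sqrt L)$, using $\|F(x^k)\|<3$ and $\|g\|\le\sqrt L\|F\|$. $\Box$

A simpler form of the same example shows that no way of alternating residual and random directions improves on a constant threshold.

**Theorem 5.2.** *Replace Steps 2 and 3 by any rule that generates at most one uniform random direction per iteration and keeps the result of a search along that direction or along the residual. There are constants $c,\varepsilon_0>0$ such that, for all $n\ge2$ and $\varepsilon\le\varepsilon_F\le\varepsilon_0$, some system as in Theorem 5.1(a) has $\mathbb P(T\ge cN)\ge3/4$, with or without secant acceleration.*

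*Proof:* Use the preceding construction with $\delta=0$, $\Lambda=\ell/4$, and $\bar k=\lceil N\rceil$. As before, H1–H3 hold and $T\ge m$.

Let $0<c'<1$. If $m_4\le c'N$, then Lemma 4.1 and (14) give
$$\varepsilon^2\sum_{r\le c'N}\zeta_r^2\ge c\ell.$$
The left side has expectation at most $c'\ell$. For small $c'$, Markov's inequality completes the proof. $\Box$

## 6 Well-conditioned systems

The Jacobian in Section 5 is singular. We now show that the same slowdown occurs, without acceleration, when the inverse Jacobian is bounded. In particular, the convergence in [2, Theorem 3.2] need not be $R$-linear, even with probability one.

**Theorem 6.1.** *Consider Algorithm 2.1 without acceleration. Let $n$ be even, and let $\varepsilon$ be at most a sufficiently small constant $\varepsilon_0$. In each case below, there are a $C^1$ map $F$ and a point $x^0$ that satisfy Assumption 1, with $F(0)=0$ and all singular values of all $J(x)$ in $[4\varepsilon/3,8\varepsilon/3]$, for which the stated conclusion holds.*

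*(a) For the schedule (4) and any given $\varepsilon_F\le\varepsilon_0$, we have $\mathbb P(T\ge c\Psi_\nu)\ge3/4$.*

*(b) For the schedule (4) and $q=(3+\nu)/(1+\nu)$, almost surely*
$$\|F(x^k)\|=\exp\big(-k^{1/q+o(1)}\big).$$
*For the halving rule of [2], the exponent $1/q$ is $1/3$.*

*(c) For any given thresholds with $a_j\to0$, almost surely $\limsup_{k\to\infty}\|F(x^k)\|^{1/k}=1$.*

*Proof:* Let $Q$ be a skew-symmetric orthogonal matrix. Let $\vartheta$ be a smooth function with $|\vartheta'|\le1/3$ such that $\vartheta(z)$ and $\vartheta'(z)$ tend to zero as $z\to\infty$. Define $F(0)=0$ and
$$F(x)=2\varepsilon\big(\sin\vartheta(z)\,I+\cos\vartheta(z)\,Q\big)x,\qquad z=-\log(2\varepsilon\|x\|).$$
Take $\|x^0\|=1/(2\varepsilon)$.

The matrix in parentheses is orthogonal, and $J(x)/(2\varepsilon)$ differs from it by a matrix of norm $|\vartheta'(z)|$. This gives the bounds on the singular values. It also shows that $F$ is $C^1$, with $J(0)=2\varepsilon Q$. Furthermore,
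$$f(x)=2\varepsilon^2\|x\|^2,\qquad\|g\|=2\varepsilon\|F\|,\qquad g^TF=2\varepsilon\sin\vartheta(z)\,\|F\|^2 .$$

Thus H1 and H2 hold at all iterations, and the second test in (1) is never satisfied while $F(x^k)\ne0$. Take $\bar k=\infty$. Conditions H3 and H4 hold for a pair $(\Lambda,a_*)$ provided that $\vartheta$ coincides on $[\Lambda,4\Lambda]$ with
$$\vartheta_{\Lambda,a_*}=\arcsin\!\big(C_*a_*/(2\varepsilon)\big)\,\chi_\Lambda ,$$
where $\chi_\Lambda$ is given by (25).

(a) Let $\Lambda=\ell/4$, define $a_*$ by (23) with a large constant $K$, and take $\vartheta=\vartheta_{\Lambda,a_*}$. As in (24), $a_*/\varepsilon\le K\varepsilon^{2\kappa}$, so $\vartheta$ is admissible if $\varepsilon_0$ is small. Here $T=m_4$, and Lemma 4.3 gives the result.

(b) Let $\Lambda_i=8^i$, and define $a_{*,i}$ by (23) with $\Lambda=\Lambda_i$ and $K=i^2$. Take
$$\vartheta=\sum_{i\ge i_0}\vartheta_{\Lambda_i,a_{*,i}}.\tag{27}$$
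The terms have disjoint supports, and only the $i$th is nonzero on $[\Lambda_i,4\Lambda_i]$. Since $a_{*,i}\to0$, the sum is admissible for large $i_0$.

In the rest of the proof, constants may depend on the fixed numbers $n$ and $\varepsilon$. The exceptional probabilities in Lemma 4.3 are $O(i^{-2})$. By the Borel–Cantelli lemma, almost surely, for all large $i$,
$$z_k<4\cdot8^i\qquad\text{whenever } k<c\,i^{-4}8^{iq}.$$

By Theorem 3.1, the first iteration with $z_k\ge8^i$ has expectation at most $C8^{iq}$. Markov's inequality, the Borel–Cantelli lemma, and (17) show that, almost surely, for all large $i$,
$$z_k\ge8^i-1\qquad\text{whenever } k\ge i^28^{iq}.$$
The two estimates give $\log z_k/\log k\to1/q$.

(c) Use (27) with $a_{*,i}=1/i$. Since $a_j\to0$, the sum in (22) is finite for each $i$. Choose $\Lambda_i\ge\max\{4,i,8\Lambda_{i-1}\}$ so large that (22) is at most $i^{-2}$.

Almost surely, for all large $i$, we then have $z_k<4\Lambda_i$ whenever $k<ci^2\Lambda_i$. Hence $\liminf z_k/k\le0$. Since $\|F(x^k)\|<3$ for all $k$, the conclusion follows. $\Box$

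## 7 Conclusions

Under Assumptions 1 and 2, and for small tolerances with $\varepsilon\le\varepsilon_F$, the safeguarded method of Birgin and Martínez has worst-case expected iteration count
$$\Theta\big(n^3\varepsilon^{-6}\log^3(1/\varepsilon_F)\big).$$
Neither the depth of the secant acceleration nor the choice of $\sigma_k$ changes this order. Every iteration evaluates $F$, so the lower bound also holds for evaluations.

The loss comes from treating an unlucky random direction as evidence of a small gradient. The schedules (4) move the exponent of $1/\varepsilon$ through all the values $6/(1+\nu)\in(2,6]$. A constant threshold attains the order $n\varepsilon^{-2}\log(1/\varepsilon_F)$, which is optimal for the methods of Theorem 5.2. Without acceleration, every schedule that tends to zero loses $R$-linear convergence on some well-conditioned system.

These are worst-case results for the randomized variant, and they do not concern the experiments of [2], which use no random directions. The constants were not optimized, and those of the upper bounds grow exponentially with $M$. We leave open whether the cubic order persists with secant acceleration when the Jacobian is well conditioned.

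## References

[1] E. H. Bergou, E. Gorbunov, and P. Richtárik, Stochastic three points method for unconstrained smooth minimization, *SIAM J. Optim.* 30 (2020).

[2] E. G. Birgin and J. M. Martínez, Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations, arXiv:2012.13251 (numbering as in the revision of July 2021).

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 20 (2010).

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization, *SIAM J. Optim.* 23 (2013).

[5] C. Cartis, Ph. R. Sampaio, and Ph. L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, *Optimization* 64 (2015).

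[6] M. A. Diniz-Ehrhardt, J. M. Martínez, and M. Raydan, A derivative-free nonmonotone line-search technique for unconstrained optimization, *J. Comput. Appl. Math.* 219 (2008).

[7] G. N. Grapiglia and F. Chorobura, Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations, *Comput. Appl. Math.* 40 (2021).

[8] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, Direct search based on probabilistic descent, *SIAM J. Optim.* 25 (2015).

[9] L. Grippo, F. Lampariello, and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986).

[10] I. Kuruzov, I. Dorofeev, and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

[11] W. La Cruz, J. M. Martínez, and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, *Math. Comp.* 75 (2006).

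[12] G. Lerman and T. Zhang, When windowed Anderson acceleration converges faster, arXiv:2610.30073.

[13] D. H. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw.* 13 (2000).
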